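# Oracle-Based Sign-Perturbed Sums (SPS) with Independent Asymmetric Noise: A Short Proof of Exact Confidence

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carè, Csáji and Campi proved that an oracle-based version of Sign-Perturbed Sums (SPS) has exact confidence for linear regression with independent, possibly asymmetric, noise terms. The regressors are deterministic with an invertible outer-product matrix, and the oracle knows the conditional sign bias of each noise term. Their proof combines a symmetrisation lemma with the exact confidence theorem of standard SPS. We give a short proof under the same assumptions that invokes neither result. The perturbed noises are arranged in a table with independent columns, one multiplication determines the conditional law of a column, and one count gives the theorem. As a consequence, if every sign bias is at most $\bar\eta$ in absolute value, then standard SPS with $n$ samples misses the true parameter with at most $(1+\bar\eta)^n$ times its nominal probability. This sharpens the second theorem of the same authors.**

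## I. Introduction

An estimate computed from a short and noisy data record is more useful when it comes with a *confidence region* whose coverage is known for that sample size. The *Sign-Perturbed Sums* (SPS) method [2] provides such regions when the noise terms are independent and symmetric about zero. To study asymmetric noise, Carè, Csáji and Campi [1] introduced an ideal algorithm in which an *oracle* reverses some of the residuals at random. Their main theorem states that this algorithm has *exact* confidence for arbitrary marginal distributions, and their robustified algorithms rest on it. This paper gives a direct proof of that theorem.

### A. Problem Setting

The data are generated by

$$Y_t \triangleq \varphi_t^{\mathrm T}\theta^* + N_t, \qquad t=1,\dots,n,$$

where $\theta^*\in\mathbb R^d$ is unknown. The standing assumptions are those of [1]:

- **A1.** The real random variables $N_1,\dots,N_n$ are independent.
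- **A2.** The regressors $\varphi_t\in\mathbb R^d$ are deterministic, and $R_n\triangleq\frac1n\sum_{t=1}^n\varphi_t\varphi_t^{\mathrm T}$ is invertible.

The noise terms may have different distributions, need not have moments, and may have atoms, including at zero. We write $\varepsilon_t(\theta)\triangleq Y_t-\varphi_t^{\mathrm T}\theta$ and set $\operatorname{sign}(0)=0$.

### B. Proofs of Exact Confidence in the Literature

The proof in [1] has two stages. Lemma 1 of [1] shows that the output of the oracle is symmetric, by expanding the conditional expectation of its sign into three terms that cancel. The symmetrised sequence is then passed to Theorem 1 of [2], which is proved in an appendix of that paper.

The second stage can be shortened using the theory of randomisation tests, which goes back to Dwass [4] for randomly drawn transformations. Kolumbán, Vajk and Schoukens [6, Section 2] observe that the SPS data sets are i.i.d. given the absolute values of the noise. Hemerik and Goeman [5, Theorem 2 and Proposition 3] treat general finite groups, either by conditioning on an orbit or by translating with a random group element. Dobriban and Lin [3, Lemma 8.8] also use a random translation. Tamás and Csáji [8, Lemma 3.2] state the final step, namely that the rank of one among several distinct exchangeable objects is uniform.

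These arguments start from data that already have an invariant distribution. The shortest earlier route known to us therefore has four parts: the symmetrisation lemma, invariance of the whole noise vector under the sign group, a group argument for exchangeability, and the rank argument with ties.

### C. Aim and Structure

We replace the first three parts by a calculation at a *single time instant*. The calculation follows only the more likely sign of the noise, so there are no terms to cancel. We never condition on the whole noise vector or transform it by a group element, and ties need no separate analysis.

The theorem and the oracle are due to [1], where the probability of the more likely sign also appears. The closing count is classical, and attaching tie-breaking labels to the samples is a known device; see, e.g., [8]. The oracle's rule can be recognised as the acceptance step of a maximal coupling [7], and random symmetrising maps are also studied in [9]. Our contribution is the shorter argument, which uses no result from these works, together with a sharper robustness bound.

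Section II-A recalls the algorithm, Section II-B proves exact confidence, and Section II-C derives the bound.

## II. Exact Confidence of SPS with Asymmetric Noise

### A. Oracle-Based Algorithm

The *asymmetric deviation*, or conditional sign bias, of $N_t$ is $\mathbb E[\operatorname{sign}(N_t)\mid |N_t|]$. Write it as $\eta_t(|N_t|)$, where $\eta_t:[0,\infty)\to[-1,1]$ is any Borel version. This says that, given $|N_t|=r>0$, the noise takes the values $\pm r$ with probabilities $(1\pm\eta_t(r))/2$. The oracle is the map

$$\Phi_t(x;\delta)\triangleq
\begin{cases}
-x & \text{if } \operatorname{sign}(x)=\operatorname{sign}(\eta_t(|x|)) \text{ and } \delta\le \dfrac{|\eta_t(|x|)|}{1+|\eta_t(|x|)|},\\[2mm]
\phantom{-}x & \text{otherwise.}
\end{cases}$$

Fix integers $m>q>0$. The algorithm draws the following objects, independently of each other and of the noise:

- numbers $\delta_1,\dots,\delta_n$, each uniform on $[0,1]$;
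- signs $\alpha_{i,t}$, $1\le i\le m-1$, $1\le t\le n$, each uniform on $\{-1,1\}$;
- a uniform permutation $\pi$ of $\{0,\dots,m-1\}$.

With $\alpha_{0,t}\triangleq1$, it computes

$$S_i'(\theta)\triangleq R_n^{-\frac12}\,\frac1n\sum_{t=1}^n\varphi_t\,\alpha_{i,t}\,\Phi_t(\varepsilon_t(\theta);\delta_t),\qquad i=0,\dots,m-1 .$$

The $m$ distinct pairs $(\|S'_i(\theta)\|,\pi(i))$ are sorted in increasing lexicographic order, so that $\pi$ breaks ties. Let $\rho_i(\theta)\in\{1,\dots,m\}$ be the rank of the $i$th pair. The oracle-based region is

$$\widehat\Theta_{\rm oracle}\triangleq\{\,\theta\in\mathbb R^d:\rho_0(\theta)\le m-q\,\}.$$

The standard SPS region $\widehat\Theta$ is obtained by putting $\varepsilon_t(\theta)$ in place of $\Phi_t(\varepsilon_t(\theta);\delta_t)$.

### B. Column-by-Column Proof

***Theorem 1 (Exact Confidence [1, Theorem 1]):*** Under A1 and A2,

$$\mathbb P\{\,\theta^*\in\widehat\Theta_{\rm oracle}\,\}=1-\frac qm .$$

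*Proof:* Let $W_t\triangleq\Phi_t(N_t;\delta_t)$, and consider the table

$$\begin{pmatrix}
W_1&\cdots&W_n&\pi(0)\\
\alpha_{1,1}W_1&\cdots&\alpha_{1,n}W_n&\pi(1)\\
\vdots&&\vdots&\vdots\\
\alpha_{m-1,1}W_1&\cdots&\alpha_{m-1,n}W_n&\pi(m-1)
\end{pmatrix}.$$

Since $\varepsilon_t(\theta^*)=N_t$, the pair $(\|S_i'(\theta^*)\|,\pi(i))$ is a function of row $i$, and this function is the same for all $i$. The columns are independent, as they are built from disjoint sets of independent variables.

*Reordering a column does not change its law.* This is clear for the last column. For column $t\le n$, condition on $|N_t|=r$. If $r=0$, the column is zero. If $r>0$, put $\eta=\eta_t(r)$ and let $v\in\{-r,r\}$ be a most likely value of $N_t$, so that $v$ has probability $(1+|\eta|)/2$. The oracle never changes $-v$, and it keeps $v$ with probability $1/(1+|\eta|)$. Hence

$$\mathbb P\{\,W_t=v \mid |N_t|=r\,\}=\frac{1+|\eta|}{2}\cdot\frac1{1+|\eta|}=\frac12, \tag{1}$$

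and $W_t=-v$ otherwise. Prescribing the column amounts to prescribing $W_t$ and $m-1$ independent fair signs, so every point of $\{-r,r\}^m$ has conditional probability $2^{-m}$. For each $r$ the conditional law is thus unchanged by reordering, and averaging over $r$ proves the claim.

*Counting.* Since the columns are independent, swapping rows $0$ and $i$ preserves the law of the whole table. The swap exchanges $\rho_0(\theta^*)$ and $\rho_i(\theta^*)$, so these ranks have the same law. In every outcome exactly $m-q$ rows have rank at most $m-q$. Therefore

$$m\,\mathbb P\{\rho_0(\theta^*)\le m-q\}=\sum_{i=0}^{m-1}\mathbb P\{\rho_i(\theta^*)\le m-q\}=m-q. \qquad\blacksquare$$

***Remark 1 (On Symmetric Noise):*** If all $N_t$ are symmetric, one can take $\eta_t\equiv0$, and the oracle changes nothing. The argument above then also proves the exact confidence theorem of standard SPS [2, Theorem 1].

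***Remark 2 (On Other Scores):*** The form of $S_i'$ entered only through the fact that every row is scored by the same measurable function. Any other norm can therefore be used. Under A1 and A2, applying the proof to the independent variables $\operatorname{sign}(N_t)$ also gives exact confidence for the oracle-based LAD-SPS algorithm of [1, Section III-A].

### C. Robustness Bound for Standard SPS

Theorem 1 also controls the standard algorithm, which has no oracle.

***Theorem 2 (Multiplicative Robustness Bound):*** Assume A1 and A2, and let $\bar\eta\in[0,1)$ satisfy $|\eta_t(|N_t|)|\le\bar\eta$ almost surely for every $t$. Then

$$\mathbb P\{\,\theta^*\in\widehat\Theta\,\}\ \ge\ 1-(1+\bar\eta)^n\,\frac qm . \tag{2}$$

*Proof:* Build both regions with the same signs and permutation. As in [1, Section II-C], consider the event $E$ that $\delta_t>\bar\eta/(1+\bar\eta)$ for all $t$. It has probability $(1+\bar\eta)^{-n}$. It is independent of $\{\theta^*\notin\widehat\Theta\}$, which does not involve the $\delta_t$.

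The function $x/(1+x)$ is increasing on $[0,1]$, so almost surely on $E$ we have $W_t=N_t$ for all $t$, and the two algorithms take the same decision at $\theta^*$. By Theorem 1,

$$\frac qm=\mathbb P\{\theta^*\notin\widehat\Theta_{\rm oracle}\}\ \ge\ \mathbb P\big(E\cap\{\theta^*\notin\widehat\Theta\}\big)=\frac{\mathbb P\{\theta^*\notin\widehat\Theta\}}{(1+\bar\eta)^n}. \qquad\blacksquare$$

Under the same assumptions, Theorem 2 of [1] gives the lower bound $b\triangleq(1+\bar\eta)^{-n}-q/m$. The right-hand side of (2) equals $(1+\bar\eta)^n\,b$. Thus (2) implies that theorem when $b>0$, and the theorem is trivial when $b\le0$. The improvement is strict whenever $b>0$ and $\bar\eta>0$. For example, with $n=50$, $\bar\eta=0.01$ and a nominal confidence of $90\%$, the guaranteed confidence rises from about $50.8\%$ to about $83.6\%$.

## III. Conclusions

For independent noise and deterministic regressors with invertible $R_n$, the exact confidence of oracle-based SPS follows from the product (1) and a count of ranks. Reading the perturbed noises column by column reduces all conditioning to one scalar, and it lets the tie-breaking permutation enter as one more column. When the asymmetric deviations are bounded by $\bar\eta$, the theorem also shows that the error probability of standard SPS exceeds its nominal value by a factor of at most $(1+\bar\eta)^n$.
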